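\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Id}{\mathbb I}
\newcommand{\Il}{\mathbb I_{\ell^c}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\tP}{\tilde\Psi}
\newcommand{\tx}{\tilde x}
\newcommand{\pmin}{\underline\pi}
\newcommand{\amin}{\underline\alpha}
\newcommand{\Wl}{W^{[\ell]}}
\DeclareMathOperator{\diag}{diag}

\title{Exact convergence of MOD and ODL\\ for arbitrary support distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
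\maketitle

\begin{abstract}
Ruetz and Schnass proved that the Method of Optimal Directions (MOD) and Online Dictionary Learning (ODL) recover a dictionary up to a prescribed accuracy if the sparse supports are drawn by rejective sampling. We allow any joint distribution of supports and coefficient magnitudes for which thresholding with the generating dictionary succeeds with high probability, and show that one spectral gap decides local convergence. If the gap is positive, both algorithms converge geometrically to the exact dictionary from a finite sample. If it is zero, there are wrong fixed points arbitrarily close to it. For restricted isometry dictionaries the gap is positive precisely when no atom forces the presence of another. For rejective sampling we also enlarge the convergence radius from $1/\log K$ to $1/\sqrt{\log K}$, and to a constant for slightly sparser signals. In the uniform case the batch size drops from $SK^3\log K/\delta_\star^2$ for accuracy $\delta_\star$ to $K\log^2K$ for exact recovery, which is optimal up to logarithmic factors.
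\end{abstract}

\noindent\textbf{Keywords:} dictionary learning; MOD; ODL; exact recovery; dependent supports; sample complexity; leave-one-out analysis

\section{Introduction}

In dictionary learning one observes $N$ signals, stored as the columns of $Y\in\R^{d\times N}$, and looks for a factorisation $Y=\Phi X$. The dictionary $\Phi\in\R^{d\times K}$ has unit norm columns, called atoms, and every column of $X$ has $S$ non-zero entries. The methods most used in practice alternate between estimating $X$ and refitting $\Phi$. Two of them are MOD, \cite{mod}, and ODL, \cite{odl}. We study both in the form considered by Ruetz and Schnass, \cite{rs23}.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1: one iteration of MOD or ODL.} Input: $\Psi$, $Y$, $S$ and $\kappa\ge\sqrt2$.
\begin{enumerate}
\item (Thresholding) Let $\hat I_n$ index the $S$ largest entries of $|\Psi^*y_n|$. Set $\hat x_n=\Psi_{\hat I_n}^\dagger y_n$ on $\hat I_n$ and zero elsewhere.
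\item (Cut-off) Replace $\hat x_n$ by $0$ if $\|\hat x_n\|\ge\kappa\|y_n\|$.
\item Form $Y\hat X^\dagger$ (MOD) or $Y\hat X^*-\Psi\hat X\hat X^*+\Psi\diag(\hat X\hat X^*)$ (ODL), and output this matrix with normalised columns.
\end{enumerate}}}
\end{center}

Convergence results for alternating schemes usually assume that the atoms occur about equally often and almost independently. Agarwal et al., \cite{aajn}, obtain exact recovery for MOD with $\ell_1$-minimisation, for $S\lesssim d^{1/6}$ and from distance $1/S^2$. The gradient schemes in \cite{agmm,noodl} work for $S\lesssim\sqrt d/\log d$ and from distance $1/\log d$, provided pairs of atoms occur with probability of order $S^2/K^2$. The second of these has no bias and uses about $KS^2$ new signals per step. Further results are \cite{cb} for an $\ell_1$-based scheme, \cite{sc18,pasc} for thresholding combined with $K$-means and \cite{lzfz} for square dictionaries. For general supports, Garfinkle and Hillar, \cite{gh}, give conditions under which the factorisation is unique. Awasthi and Vijayaraghavan, \cite{av}, design an algorithm of a different type, which needs a share of randomly supported signals.

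The result closest to ours is the main theorem of \cite{rs23}. It covers sparsity levels up to $d/\log K$ and supports drawn by rejective sampling, so that atoms may have very different frequencies but remain negatively correlated. It guarantees accuracy $\delta_\star$ for initialisations that are within distance $1/\log K$, or are well conditioned and have a diagonally dominant cross-Gram matrix with $\Phi$. Every iteration needs about $S^4\pmin^{-3}\delta_\star^{-2}\log K$ new signals, where $\pmin$ is the frequency of the rarest atom, and the assumptions on $\Phi$ tighten as $\delta_\star\to0$. The authors expect that fewer signals suffice. They name atom-dependent coefficient distributions and atoms that tend to occur together as open directions.

\paragraph{Our contribution}
Theorem~\ref{thm:main} proves exact geometric convergence of both algorithms without assuming any independence of the supports or magnitudes. The rate is governed by a gap $g$, and $g>0$ is also necessary. For restricted isometry dictionaries this covers, at nearly linear sparsity, every support distribution in which no atom forces another.

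Theorem~\ref{thm:rej} returns to the model of \cite{rs23}. Up to the values of universal constants, it gives exact recovery from both convergence regions found there, and from a larger neighbourhood of $\Phi$. It needs logarithmically many batches, whose size is $S/\pmin$ times a squared logarithm. Proposition~\ref{prop:sharp} shows in which sense the gap condition, the batch size and the general radius are optimal.

\paragraph{Organisation}
Section~\ref{sec:not} fixes the notation. Section~\ref{sec:model} introduces the signal model and an identity that treats both algorithms at once. Section~\ref{sec:main} states, discusses and proves the theorems, and Section~\ref{sec:disc} lists what remains open. The two lemmas behind the theorems are proved in Appendix~\ref{app:lemmas}. Appendix~\ref{app:tech} contains the tail bounds and the calculations for specific models.

\section{Notation and setting}\label{sec:not}

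We assume $d,K\ge2$. For a matrix $U$ with columns $u_k$ we write $U^*$ for the transpose, $U^\dagger$ for the pseudoinverse, $\|U\|$ for the operator norm and $\|U\|_{2,1}=\max_k\|u_k\|$. The columns indexed by $I$ form $U_I$, and vectors indexed by $I$ are padded with zeros when needed. $D_a$ is the diagonal matrix with diagonal $a$, and $\Il=\Id-e_\ell e_\ell^*$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants, which never depend on the constants $C_0,C_1$ in the theorems.

The generating dictionary is $\Phi$. We let $P_I$ be the orthogonal projection onto the span of $\Phi_I$ and set
\[
Q_\ell=\Id-\phi_\ell\phi_\ell^*,\qquad \cF=\{I:\|\Phi_I^*\Phi_I-\Id\|\le1/4\}.
\]
For a second dictionary $\Psi$ let $\alpha_k=\langle\psi_k,\phi_k\rangle$, $\amin=\min_k\alpha_k$, $\mu(\Psi,\Phi)=\max_{j\ne k}|\langle\psi_j,\phi_k\rangle|$ and $\mu(\Psi)=\mu(\Psi,\Psi)$. With the diagonal weight matrix $D$ of the next section, we measure errors in the norms
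\[
\delta_\tau(U)=\max\{\|U\|_{2,1},\ \tau\|UD\|\},\qquad\tau\ge0 .
\]
Thus $\delta_0$ gives the atom-wise distance and $\delta_1$ the distance used in \cite{rs23}.

We call $V\in\R^{d\times K}$ \emph{tangent} if $v_k\perp\phi_k$ for all $k$. If $\amin>0$, the \emph{error matrix} of $\Psi$ is the tangent matrix $V=\Phi-\Psi D_\alpha^{-1}$. The difference $Z=\Psi-\Phi$ satisfies $Z=-VD_\alpha-\Phi(\Id-D_\alpha)$, as well as $1-\alpha_k=\|z_k\|^2/2$ and $\|z_k\|\le\|v_k\|$. Hence, if $\tau\|\Phi D\|\le1$ and one of $\delta_\tau(Z),\delta_\tau(V)$ is at most $1/2$,
\begin{equation}\label{eq:chart}
\tfrac12\,\delta_\tau(V)\le\delta_\tau(\Psi-\Phi)\le2\,\delta_\tau(V).
\end{equation}

The data consist of $m$ batches of $N$ signals, all independent. The initialisation $\Psi^{(0)}$ does not depend on them. For $t\le m$ the iterate $\Psi^{(t)}$ is computed with the $t$-th batch. \emph{Every later iteration reuses any one of these $m$ batches.}

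\section{Probabilistic model}\label{sec:model}

The only independence we keep is that of the signs.

\begin{definition}[Signal model]\label{def:model}
Let $c\in\R^K$ be a random vector with exactly $S$ non-zero entries, all in $[c_{\min},c_{\max}]\subset(0,\infty)$. Let $I$ be its support and assume $\pi_k:=\P(k\in I)>0$ for all $k$. For a Rademacher sequence $\sigma$ independent of $c$, the signal is $y=\Phi x$ with $x_k=\sigma_kc_k$.
\end{definition}

The \emph{rejective model} of \cite{rs23} is the following special case. The support consists of the successes among independent Bernoulli variables with means $0<p_k\le1/6$, $\sum_kp_k=S$, conditioned on there being exactly $S$ of them. The magnitudes are i.i.d.\ and independent of $I$.

Write $\E_\ell=\E[\,\cdot\mid\ell\in I]$. Rescaling all signals does not change the algorithms, so we normalise to $\min_\ell\E_\ell[x_\ell^2]=1$. Set
\[
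\gamma=\frac{c_{\min}}{c_{\max}},\qquad\pmin=\min_k\pi_k,\qquad R=\frac{S}{\gamma^2\pmin},\qquad\omega_k=\E[x_k^2],\qquad D=\diag(\sqrt{\omega_k}).
\]
Then $c_{\max}\le1/\gamma$, $\omega_k\ge\pi_k$, $\E[xx^*]=D^2$ and $\|D^{-1}x\|^2\le R$. In the rejective model $\omega_k=\pi_k$. To record which atoms accompany the $\ell$-th, let $D_\ell$ be diagonal with $\ell$-th entry zero and $j$-th entry $(\E_\ell[\one_{j\in I}+x_j^2])^{1/2}$ for $j\neq\ell$.

\begin{definition}[Gap and regularity]\label{def:reg}
The gap of the model is
\[
g=\min_\ell\ \min_{v\perp\phi_\ell,\ \|v\|=1}\ \omega_\ell^{-1}\,\E\big[x_\ell^2\,\|v-P_Iv\|^2\big]\in[0,1].
\]
The model is regular with parameters $\eta\in(0,1/2]$, $\tau\ge0$ and $\Lambda,\Gamma\ge1$ if for every fixed $U\in\R^{d\times K}$ and every $\ell$
\begin{gather}
\P\big(I\notin\cF\ \text{ or }\ \|(\Phi^*\Phi-\Id)x\|_\infty>c_{\min}/4\big)\le\eta,\tag{R1}\\
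\P\big(I\in\cF\ \text{ and }\ \max\{\|U_I\|,\|U^*y\|_\infty/c_{\max}\}>\Lambda\delta_\tau(U)\big)\le\eta,\tag{R2}\\
\|UD_\ell\|\le\Gamma\delta_\tau(U)\quad\text{and}\quad\Lambda\|\Phi D_\ell\|\le\gamma\Gamma.\tag{R3}
\end{gather}
We always abbreviate $L=\log(K/\eta)$.
\end{definition}

Only (R1) is a restriction. It says that thresholding with the true dictionary works with a margin. Conditions (R2) and (R3) can always be met, and their parameters measure how well the supports are spread out.

We next rewrite the updates. Let $\tP=\Phi-V$ be any positive rescaling of the atoms of $\Psi$, and let $\tilde X$ contain the correspondingly rescaled coefficient estimates. As long as $\hat X$ has full row rank, using $(\tP,\tilde X)$ instead of $(\Psi,\hat X)$ in step 3 does not change the normalised output. If thresholding finds $I$, $\tP_I$ is injective and the cut-off is inactive, then
\[
\tx=x+h\qquad\text{with}\qquad h=\tP_I^\dagger Vx .
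\]
Put $H=\tilde X-X$ and
\[
F=\tfrac1N\Phi H\tilde X^*,\qquad B=\tfrac1N\tilde X\tilde X^*,\qquad B_0=\diag(B),\qquad B_1=B-B_0 .
\]
Since $Y\tilde X^*/N=\Phi B-F$, both updates equal $\Phi-W$ up to positive column scaling, where
\begin{equation}\label{eq:W}
W=FB^{-1}\quad\text{(MOD)},\qquad\qquad W=(F-VB_1)B_0^{-1}\quad\text{(ODL)}.
\end{equation}
Split $W=\Phi D_a+W^\perp$ with $a_\ell=\langle\phi_\ell,w_\ell\rangle$, so that $W^\perp$ is tangent. If $\|a\|_\infty<1$, the output has the error matrix
\begin{equation}\label{eq:Vnew}
V'=W^\perp(\Id-D_a)^{-1}.
\end{equation}
These formulae motivate the gap. To first order $\Phi h\approx P_IVx$ and $B\approx D^2$. Averaging over the signs then suggests $v_\ell'\approx\omega_\ell^{-1}Q_\ell\,\E[x_\ell^2P_I]\,v_\ell$, and this map has norm at most $1-g$ on $\phi_\ell^\perp$. Moreover $W$ vanishes with $V$ for every batch, so the sampling error should shrink along with the current error.

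\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
There is a universal constant $C_0$ with the following property. Let the model be regular with parameters $\eta,\tau,\Lambda,\Gamma$, and assume $g>0$ and $\tau\Lambda\|\Phi D\|\le\gamma/C_0$. If
\[
N\ge\frac{C_0^2\,\Lambda^2RL}{\gamma^4g^2},\qquad m\ge\frac{4\log R}{g}\qquad\text{and}\qquad\delta_\tau(\Psi^{(0)}-\Phi)\le\frac{\gamma g}{C_0\Lambda\Gamma}=:\delta_\circ,
\]
then, except with probability $C_0KmN\eta$, the iterates of MOD and of ODL satisfy
\begin{equation}\label{eq:conv}
\delta_\tau(\Psi^{(t)}-\Phi)\le4\,(1-g/4)^t\,\delta_\tau(\Psi^{(0)}-\Phi)\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

\begin{corollary}[Arbitrary supports]\label{cor:arb}
(a) Under (R1) and $g>0$ alone, Theorem~\ref{thm:main} applies to the atom-wise distance $\delta_0$ with
\[
\delta_\circ=\frac{\gamma^3g}{8C_0S}\qquad\text{and}\qquad N\ge\frac{4C_0^2S^2L}{\gamma^6g^2\pmin}.
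\]
(b) If $\|\Phi_J^*\Phi_J-\Id\|\le\gamma/(8\sqrt L)$ whenever $|J|\le2S$, then (R1) holds for every distribution of $c$, and
\[
\tfrac38(1-q)\le g\le1-q,\qquad\text{where}\quad q=\max_{j\ne\ell}\ \omega_\ell^{-1}\,\E[x_\ell^2\one_{j\in I}].
\]
\end{corollary}

\begin{theorem}[Rejective model]\label{thm:rej}
There is a universal constant $C_1$ with the following property. In the rejective model let $\eta\in(0,1/2]$ and assume
\[
\max\Big\{\frac{\|\Phi D\|}{\sqrt L},\mu(\Phi)\Big\}\le\frac{\gamma}{C_1L},\qquad N\ge\frac{C_1^2\,SL^2}{\gamma^6\,\pmin},\qquad m\ge1+8\log R .
\]
Suppose that $\Psi=\Psi^{(0)}$ satisfies either
\begin{equation}\label{eq:near}
\delta_\tau(\Psi-\Phi)\le\frac{\gamma}{C_1}\sqrt{\frac{\log(2\tau)}{L}}\quad\text{for some }\tau\ge1\text{ with }\tau\|\Phi D\|\le\frac{\gamma}{C_1\sqrt L},
\end{equation}
or
\begin{equation}\label{eq:far}
\max\Big\{\frac{\|\Phi D\|}{\sqrt L},\frac{\|\Psi D\|}{\sqrt L},\mu(\Psi),\mu(\Psi,\Phi)\Big\}\le\frac{\amin\,\gamma}{C_1L}.
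\end{equation}
Then, except with probability $C_1KmN\eta$, the iterates of MOD and of ODL satisfy $\delta_1(\Psi^{(t)}-\Phi)\le(7/8)^t$ for all $t\ge1$.
\end{theorem}

\begin{proposition}[Sharpness]\label{prop:sharp}
(a) Let $g=0$. Consider finitely many batches whose coefficient matrices have full row rank and whose signals avoid the event in (R1). Then every neighbourhood of $\Phi$ contains a dictionary $\Psi\ne\Phi$ that is fixed by MOD and ODL on all these batches.

For the next two statements let $\Phi=(e_1,\dots,e_K)\in\R^{2K\times K}$, $\gamma=1$ and $S\ge2$, with any support distribution.

(b) If $N\le K/2$, every output of MOD has atom-wise distance at least $1/\sqrt2$ from $\Phi$. Further, for each $\theta\in(0,\pi/2)$ there is a $\Psi$ with all angles $\angle(\psi_k,\phi_k)=\theta$ and the following property. If atom $\ell$ occurs in $N_\ell\ge1$ signals, its angle $\theta'$ after one ODL step satisfies $\E[\tan^2\theta'\mid\text{supports}]=\sin^2\theta\cdot(S-1)/N_\ell$.

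(c) If $0<\varepsilon\sqrt{S-1}\le1/20$, there is an error matrix with $\|V\|_{2,1}=\sqrt2\,\varepsilon$ for which one ODL step gives $\|V'\|_{2,1}\ge(S-1)\varepsilon^2/2$, almost surely for all large $N$.
\end{proposition}

Before turning to the proofs we explain what these statements say. We regard $\gamma$ as fixed and, when writing $\log K$ for $L$, take $\pmin$ and $\eta$ polynomially small in $K$.

\begin{description}
\item[The gap.] By Corollary~\ref{cor:arb}(a) and Proposition~\ref{prop:sharp}(a), the condition $g>0$ is sufficient and necessary for local convergence. The hypothesis of Corollary~\ref{cor:arb}(b) holds for typical Gaussian dictionaries with $S\lesssim d/\log^2K$. For i.i.d.\ magnitudes, $q$ is the largest conditional probability $\P(j\in I\mid\ell\in I)$. So two atoms may appear together $99\%$ of the time at the cost of constant factors. The condition $q<1$ is the singleton intersection property, which Garfinkle and Hillar, \cite{gh}, introduced to study uniqueness.

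\item[Initialisation.] Condition \eqref{eq:far} is the distant regime of \cite{rs23}. Condition \eqref{eq:near} with $\tau=1$ raises their radius $1/\log K$ to $1/\sqrt{\log K}$, in the same distance. If $\|\Phi D\|\le K^{-2\epsilon}$ for a fixed $\epsilon>0$, we can take $\tau=K^\epsilon$ for large $K$. This gives a \emph{constant} atom-wise radius for all $\Psi$ with $\|\Psi D\|\lesssim\|\Phi D\|$. For uniform supports and a tight frame the requirement reads $S\le dK^{-4\epsilon}$.

If only the atom-wise distance is controlled, Corollary~\ref{cor:arb} gives the radius $g/S$. By Proposition~\ref{prop:sharp}(c), the estimate \eqref{eq:conv} with $\tau=0$ fails for ODL at a large multiple of $1/S$.

\item[Local dependence.] Suppose the atoms are partitioned into cells, and the intersections of $I$ with the cells are independent and of size at most $S_0$. Inside a cell any dependence is allowed. If (R1) holds and $\|\Phi D\|/\gamma$ is below a universal constant, Lemma~\ref{lem:ex} shows that Theorem~\ref{thm:main} applies when
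\[
\|\Psi^{(0)}-\Phi\|_{2,1}\lesssim\frac g{S_0L},\qquad\|(\Psi^{(0)}-\Phi)D\|\lesssim\frac g{\sqrt{S_0L}},\qquad N\gtrsim\frac{S_0SL^2}{g^2\pmin}.
\]

\item[Number of signals.] For uniform supports, Theorem~\ref{thm:rej} uses $O(K\log^2K)$ signals per batch and $O(K\log^3K)$ in total. It was expected in \cite{rs23} that batches of size $K\log K/\delta_\star$ suffice for an accuracy $\delta_\star\lesssim1/\log K$. This follows, and the dependence on $\delta_\star$ disappears. By Proposition~\ref{prop:sharp}(b), MOD needs $N\gtrsim K$, and ODL needs $N\gtrsim S/\pmin$ to contract the error of the rarest atom in mean square.

\item[Failure probability.] Take $\eta=(KR)^{-p}$ for fixed $p$, and the smallest admissible $m,N$ in Theorem~\ref{thm:rej}. The failure probability is then at most a constant, depending on $p$, times $(KR)^{4-p}$. Also $L$ is at most a constant multiple of the logarithm appearing in \cite{rs23}, whatever accuracy is chosen there. The accuracy limit in that paper comes from rare signals on which thresholding fails. Our sample is so small that with high probability it contains none. Accordingly, our bound is void for $N\gtrsim1/\eta$, where the approximate guarantee of \cite{rs23} still applies.
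\end{description}

The proofs rest on one observation and two lemmas. Let $V$ be the error matrix of $\Psi$ and $\tP=\Phi-V$. Suppose that a signal avoids the event in (R1) and that
\begin{equation}\label{eq:dec}
\max\{\|V\|_{2,1},\|V_I\|\}\le1/10,\qquad\|V^*y\|_\infty\le c_{\min}/8 .
\end{equation}
Then $\alpha_k\in[0.99,1]$ and $|\langle\psi_k,y\rangle/\alpha_k-x_k|\le3c_{\min}/8$ for all $k$, so thresholding returns $I$. The singular values of $\Psi_I$ and $\tP_I$ lie in $[3/4,2]$, so the cut-off is inactive. On such matrices the map $A\mapsto(A^*A)^{-1}A^*$ is Lipschitz, hence
\begin{equation}\label{eq:pinv}
\|\tP_I^\dagger\|\le4/3,\qquad\|\Phi_I\tP_I^\dagger-P_I\|\lesssim\|V_I\| .
\end{equation}
From now on we set $s=\sqrt{3RL/N}$. We also assume $KN\eta\le1$, since otherwise the theorems claim nothing.

\begin{lemma}[Update with a new batch]\label{lem:fresh}
Let the model be regular. Fix any $\tP=\Phi-V$ and a family $\cG\subseteq\cF$ with $\P(I\notin\cG)\le3\eta$ on which $\tP_I$ is injective. Put
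\[
h=\one_\cG(I)\,\tP_I^\dagger Vx,\qquad b=\max_\ell\ \omega_\ell^{-1}\|Q_\ell\Phi\,\E[hx_\ell]\|.
\]
Let $r\ge0$ and $\varrho\le3$ be such that for all $I\in\cG$ and all $\ell$
\[
\max\big\{\Lambda^{-1}\|\tP_I^\dagger V_I\|,\ \tau\|VD\|,\ \Gamma^{-1}\|VD_\ell\|,\ b\big\}\le r,\qquad\max\{\|V\|_{2,1},\|V_I\|\}\le\varrho .
\]
Assume that $\xi=\Lambda\Gamma r/\gamma+s\Lambda/\gamma^2$ and $\xi_0=\tau\Lambda\|\Phi D\|/\gamma$ are below a sufficiently small universal constant. Form \eqref{eq:W} and \eqref{eq:Vnew} from $\tx_n=x_n+h_n$. Except with probability $O(KN\eta)$, the matrix $B$ is invertible and, for both algorithms, $\|a\|_\infty<1$ and
\[
\|V'\|_{2,1}\le b+O(\xi r+s\varrho/\gamma),\qquad\tau\|V'D\|\lesssim(\xi+\xi_0)r+s\varrho/\gamma .
\]
\end{lemma}

\begin{lemma}[Update with a reused batch]\label{lem:reuse}
Under the assumptions of Theorem~\ref{thm:main} on the model and on $N$, a batch has the following property except with probability $O(KN\eta)$. Simultaneously for all dictionaries whose error matrix satisfies $\|VD\|_F\le2g/(C_0\sqrt R)$, one iteration of either algorithm gives $\|V'D\|_F\le(1-g/4)\|VD\|_F$.
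\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V_t$ be the error matrix of $\Psi^{(t)}$. By \eqref{eq:chart} we have $\delta_\tau(V_0)\le2\delta_\circ$.

\smallskip\noindent\textbf{New batches.} Fix a tangent $V$ with $\delta:=\delta_\tau(V)\le2\delta_\circ$, and let $\cG=\{I\in\cF:\|V_I\|\le\Lambda\delta\}$. Note that $\Lambda\delta\le2\gamma g/C_0$. By (R1) and (R2), except with probability $2N\eta$ all signals of the batch avoid the event in (R1), have their support in $\cG$ and satisfy \eqref{eq:dec}. The algorithm then computes exactly the vectors $\tx_n$ of Lemma~\ref{lem:fresh}. Averaging over the signs gives
\[
\Phi\,\E[hx_\ell]=\E\big[\one_\cG\,x_\ell^2\,\Phi_I\tP_I^\dagger\big]\,v_\ell .
\]
We have $v_\ell=Q_\ell v_\ell$ and $0\preceq Q_\ell\,\E[\one_\cG x_\ell^2P_I]\,Q_\ell\preceq(1-g)\,\omega_\ell\,\Id$. So \eqref{eq:pinv} yields $b\le(1-g+O(g/C_0))\,\delta$.

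By \eqref{eq:pinv} and (R3), Lemma~\ref{lem:fresh} applies with $r=2\delta$ and $\varrho=\Lambda\delta$. Here $\xi\lesssim g/C_0$, $\xi_0\le1/C_0$ and $s\varrho/\gamma\le\xi\delta$. For $C_0$ large we obtain
\[
\delta_\tau(V')\le\max\{1-g+O(g/C_0),\ O(1/C_0)\}\cdot\delta\le(1-g/2)\,\delta .
\]
For $t\le m$ the $t$-th batch is independent of $V_{t-1}$. Hence $\delta_\tau(V_t)\le(1-g/2)^t\delta_\tau(V_0)$ for all $t\le m$, except with probability $O(KmN\eta)$.

\smallskip\noindent\textbf{Reused batches.} We have $\sum_k\omega_k\le S/\gamma^2=R\pmin$ and $(1-g/2)^m\le(1-g/4)^{2m}\le(1-g/4)^m/R$. Therefore
\[
\|V_mD\|_F\le(1-g/4)^m\,\delta_\tau(V_0)\sqrt{\pmin/R}\le2g/(C_0\sqrt R).
\]
Except with probability $O(KmN\eta)$, all batches have the property in Lemma~\ref{lem:reuse}. The first inequality above then persists with any $t\ge m$ in place of $m$. Since $\tau\le1/\|\Phi D\|\le\pmin^{-1/2}$, we have $\delta_\tau(V_t)\le\pmin^{-1/2}\|V_tD\|_F$. Thus $\delta_\tau(V_t)\le(1-g/4)^t\delta_\tau(V_0)$ for all $t$, and \eqref{eq:chart} gives \eqref{eq:conv}.
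\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rej}]
Take $\tau$ from \eqref{eq:near}, or $\tau=1$ in case \eqref{eq:far}. Lemma~\ref{lem:rej}(a) with $A=A'=\Phi$ gives (R1), and Lemma~\ref{lem:rej}(b) gives (R2) with $\Lambda\asymp\sqrt{L/\log(2\tau)}$. In particular $\tau\Lambda\|\Phi D\|\lesssim\gamma/C_1$. By \eqref{eq:incl} we have $D_\ell^2\preceq2D^2$, so (R3) holds with $\Gamma=2$. For a unit vector $v\perp\phi_\ell$, again by \eqref{eq:incl},
\[
\E_\ell\|P_Iv\|^2\le\tfrac43\,\E_\ell\|\Phi_I^*v\|^2+\eta/\pi_\ell\le\tfrac43\|\Phi D\|^2+\eta/\pmin\le\tfrac12 .
\]
Hence $g\ge1/2$. For $C_1$ large, case \eqref{eq:near} now follows from Theorem~\ref{thm:main}.

In case \eqref{eq:far} we use the scaling $\tP=\Psi D_\alpha$ for the first iteration, so $V=\Phi-\Psi D_\alpha$. Apply Lemma~\ref{lem:rej}(a) with $\nu=\amin\gamma/C_1$ to $G=\Psi^*\Phi-D_\alpha$ and to $G'=\Psi^*\Psi-\Id$. Let $\cG$ consist of those $I\in\cF$ for which the resulting bounds $\|G_{I,I}\|,\|G'_{I,I}\|\lesssim\nu$ hold. Except with probability $3\eta$ we have $I\in\cG$ and
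\[
\|\Psi^*y-D_\alpha x\|_\infty=\|Gx\|_\infty\lesssim\amin\,c_{\min}/C_1 .
\]
Then thresholding succeeds and the cut-off is inactive. For $I\in\cG$,
\[
\tP_I^\dagger V_I=(D_\alpha)_{I,I}^{-1}\,(\Psi_I^*\Psi_I)^{-1}\big(G_{I,I}-G'_{I,I}(D_\alpha)_{I,I}\big)
\]
has norm $O(\gamma/C_1)$. Further, $\|VD\|\le2\gamma/(C_1\sqrt L)$, and \eqref{eq:b} below gives $b\lesssim\|\Phi D\|/C_1$. So Lemma~\ref{lem:fresh} applies with $r\asymp\gamma/(C_1\sqrt L)$, $\varrho=3$ and $\xi,\xi_0\lesssim1/C_1$. Since $s\lesssim\gamma^2/(C_1\sqrt L)$, it yields together with \eqref{eq:chart}
\[
\delta_1(\Psi^{(1)}-\Phi)\lesssim\gamma/(C_1\sqrt L).
\]
For $C_1$ large this is below $\delta_\circ$. We conclude by applying Theorem~\ref{thm:main} to $\Psi^{(1)}$ and the remaining $m-1$ batches. The first batch may be reused as well, because Lemma~\ref{lem:reuse} is uniform in $V$.
\end{proof}

Corollary~\ref{cor:arb} and Proposition~\ref{prop:sharp} are proved in Appendix~\ref{app:tech}.

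\section{Discussion}\label{sec:disc}

Local convergence of MOD and ODL with thresholding does not require nearly independent atoms. Once thresholding works for $\Phi$, it is enough that the signal subspaces containing an atom have no other direction in common. How well the supports are spread affects only the radius and the batch size.

Several limitations remain. Unlike \cite{rs23}, we have not tracked the universal constants. As there, the signals are noiseless, the signs are independent, the magnitudes are bounded below and a suitable initialisation is given. Our first $O(g^{-1}\log R)$ iterations use separate batches. Lemma~\ref{lem:reuse} covers a single batch only in a smaller neighbourhood, and we do not know whether one batch of the same size suffices in the whole region of Theorem~\ref{thm:rej}.

\appendix
\section{Proofs of the two lemmas}\label{app:lemmas}

We repeatedly use the Cauchy--Schwarz inequality $\|\E[fz^*]\|\le\|\E[ff^*]\|^{1/2}\|\E[zz^*]\|^{1/2}$ for random vectors $f,z$.

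\begin{proof}[Proof of Lemma~\ref{lem:fresh}]
Set $u=\Lambda r/\gamma$. The definitions and (R3) give
\[
r\le u\le u\Gamma\le\xi,\qquad u\|\Phi D_\ell\|\le\Gamma r\le\xi,\qquad\tau\|\Phi D\|\,u=\xi_0r .
\]

\noindent\textbf{Expectations.} Given $c$, the vector $h$ is the image of $x_I$ under a fixed matrix of norm at most $\gamma u\le1$. Hence $\|h\|\le u\sqrt S$, $\|\tx\|\le2\sqrt S/\gamma$ and
\begin{equation}\label{eq:cond}
\E[hh^*\mid c]\preceq u^2\,\one_\cG(I)\diag(\one_I),\qquad\E[\tx\tx^*\mid c]\preceq4\gamma^{-2}\diag(\one_I).
\end{equation}
It follows that $\E[hh^*]\preceq u^2D^2$. So $z=D^{-1}\tx$ satisfies $\|z\|^2\le4R$ and $\|\E[zz^*]-\Id\|\le3u$. It also follows that
\[
\E_\ell[h_\ell^2]\le u^2,\qquad\E_\ell[\Phi hh^*\Phi^*]\preceq4u^2\Id,\qquad\Il\E_\ell[hh^*]\Il\preceq u^2D_\ell^2 .
\]
The signs give $\Il\E_\ell[xx^*]\Il\preceq D_\ell^2$ and $\Il\E_\ell[xx_\ell]=0$. Let $\beta_\ell=\E_\ell[x_\ell^2]\ge1$ and $\tilde\beta_\ell=\E_\ell[\tx_\ell^2]=(1+O(u))\beta_\ell$. Since $Q_\ell\Phi=Q_\ell\Phi\Il$, Cauchy--Schwarz gives $\|Q_\ell\Phi\,\E_\ell[hh_\ell]\|\le u^2\|\Phi D_\ell\|$. In the same way, and without any hypothesis on $b$,
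\begin{equation}\label{eq:b}
b\le\gamma^{-1}\max_{I\in\cG}\|\tP_I^\dagger V_I\|\cdot\max_\ell\|\Phi D_\ell\| .
\end{equation}
For any $U\in\R^{d\times K}$ we further get
\[
\|U\Il\E_\ell[\tx\tx_\ell]\|\le\|U\Il\E_\ell[xh_\ell]\|+\|U\Il\E_\ell[h\tx_\ell]\|\le u\|UD_\ell\|\,(1+\tilde\beta_\ell^{1/2}).
\]
Consequently the vector $T_\ell(U):=\tilde\beta_\ell^{-1}\,\E_\ell[(\Phi h-U\Il\tx)\,\tx_\ell]$ obeys
\begin{equation}\label{eq:T}
\|Q_\ell T_\ell(U)\|\le b+O(\xi r+u\|UD_\ell\|),\qquad\|T_\ell(U)\|\lesssim u+u\|UD_\ell\| .
\end{equation}

\noindent\textbf{Fluctuations.} Apply Lemma~\ref{lem:bern} to the matrices $z_nz_n^*$ and $D^{-1}h_nh_n^*D^{-1}$. Except with probability $O(\eta)$ we get $\|D^{-1}H\|\lesssim u\sqrt N$ and
\begin{equation}\label{eq:global}
\|D^{-1}BD^{-1}-\Id\|\lesssim u+s,\qquad\text{hence also}\qquad\|FD^{-1}\|\lesssim u\|\Phi D\| .
\end{equation}
Let $\cN_\ell=\{n:\ell\in I_n\}$ and $\hat\pi_\ell=|\cN_\ell|/N$. Since $N\pi_\ell\ge3L/s^2$, Chernoff's bound gives $\hat\pi_\ell\in[\pi_\ell/2,2\pi_\ell]$ for all $\ell$, except with probability $O(\eta)$. Define
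\[
\Delta B_\ell=\frac1N\sum_{n\in\cN_\ell}\big(\tx_n\tx_n^*-\E_\ell[\tx\tx^*]\big),\qquad
\Delta F_\ell=\frac1N\sum_{n\in\cN_\ell}\Phi\big(h_n\tx_n^*-\E_\ell[h\tx^*]\big).
\]
Signals outside $\cN_\ell$ do not contribute to the $\ell$-th columns of $B$ and $F$, so
\begin{equation}\label{eq:col}
(B-\Delta B_\ell)e_\ell=\hat\pi_\ell\,\E_\ell[\tx\tx_\ell],\qquad(F-\Delta F_\ell)e_\ell=\hat\pi_\ell\,\E_\ell[\Phi h\tx_\ell].
\end{equation}

Let $\mathcal A_\ell$ be the $\sigma$-algebra generated by $\cN_\ell$ and the $x_n$ with $n\notin\cN_\ell$. Given $\mathcal A_\ell$, the remaining $x_n$ are i.i.d.\ with law $\P(\cdot\mid\ell\in I)$. Let $U$ be any fixed matrix with $\|U\|_{2,1}\le\varrho'$ and $\P(\|U_I\|>\varrho')\le3\eta$. We claim that on $\{\hat\pi_\ell\le2\pi_\ell\}$, except with conditional probability $O(N\eta)$,
\begin{equation}\label{eq:fluct}
\|D^{-1}\Delta B_\ell D^{-1}\|\lesssim s,\qquad\|\Delta F_\ell D^{-1}\|\lesssim su\sqrt{\pi_\ell},\qquad\|U\Delta B_\ell D^{-1}\|\lesssim s\varrho'\sqrt{\pi_\ell}/\gamma .
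\end{equation}
Indeed, $|\cN_\ell|\,\E_\ell[zz^*]\preceq2N\,\E[zz^*]\preceq8N\Id$, so the first bound follows from Lemma~\ref{lem:bern}. For the other two we may assume $u,\varrho'>0$ and consider
\[
f=\frac{\Phi h}{u\sqrt{\pi_\ell}}\qquad\text{respectively}\qquad f=\frac{\gamma\,U\tx}{\varrho'\sqrt{\pi_\ell}}\,\one_{\|U_I\|\le\varrho'} .
\]
In both cases $f$ lies in a fixed space of dimension at most $K$, $\|f\|^2\le4R$, and $|\cN_\ell|\,\E_\ell[ff^*]\preceq8N\Id$ by \eqref{eq:cond}. Apply Lemma~\ref{lem:bern} to the outer products of the stacked vectors $(f_n,z_n)$. The off-diagonal block gives $\|\sum_{n\in\cN_\ell}(f_nz_n^*-\E_\ell[fz^*])\|\lesssim sN$.

It remains to remove the indicator in the second case. It equals one for all $n\in\cN_\ell$, except with conditional probability $6N\eta$. By \eqref{eq:cond} we have $\E[\|U\tx\|^2\mid c]\le4S\varrho'^2/\gamma^2$, so its effect on the mean is at most
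\[
\hat\pi_\ell\,\big\|\E_\ell[\one_{\|U_I\|>\varrho'}U\tx z^*]\big\|\lesssim\sqrt{\eta S}\,\varrho'/\gamma\le s\varrho'\sqrt{\pi_\ell}/\gamma .
\]
The last step uses $\eta S\le S/N\le s^2\pmin$. This proves \eqref{eq:fluct}. Below we use it a bounded number of times for each $\ell$, which costs probability $O(KN\eta)$ in total.

\smallskip\noindent\textbf{ODL.} By \eqref{eq:W} and \eqref{eq:col},
\[
w_\ell=\frac{\hat\pi_\ell\tilde\beta_\ell\,T_\ell(V)+\Delta F_\ell e_\ell-V\Il\Delta B_\ell e_\ell}{\hat\pi_\ell\tilde\beta_\ell+e_\ell^*\Delta B_\ell e_\ell}.
\]
Here $\hat\pi_\ell\tilde\beta_\ell\asymp\omega_\ell$, and $\|T_\ell(V)\|\lesssim u$ because $\|VD_\ell\|\le\Gamma r\le1$. So \eqref{eq:fluct} with $U=V\Il$ and $\varrho'=\varrho$ gives $\|w_\ell-T_\ell(V)\|\lesssim su+s\varrho/\gamma$. Using \eqref{eq:T} and $su\le\xi r$ we get
\begin{equation}\label{eq:goal1}
\|W^\perp\|_{2,1}\le b+O(\xi r+s\varrho/\gamma),\qquad\|a\|_\infty\lesssim u+s\varrho/\gamma .
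\end{equation}
Next,
\begin{equation}\label{eq:WD}
WD=\big(FD^{-1}-VD\cdot D^{-1}B_1D^{-1}\big)\,DB_0^{-1}D ,
\end{equation}
so \eqref{eq:global} yields $\tau\|WD\|\lesssim(\xi_0+\xi)r$. Since $\|W^\perp D\|\le\|WD\|+\|\Phi D\|\|a\|_\infty$, we obtain
\begin{equation}\label{eq:goal2}
\tau\|W^\perp D\|\lesssim(\xi+\xi_0)r+s\varrho/\gamma .
\end{equation}

\noindent\textbf{MOD.} The formula for $w_\ell$ now holds with the random matrix $W$ in place of $V$, so \eqref{eq:fluct} cannot be applied directly. We adapt the leave-one-out technique used for matrix completion in \cite{mwcc}, and replace all signals containing atom $\ell$ by their expectation:
\[
\Wl=(F-\Delta F_\ell)(B-\Delta B_\ell)^\dagger .
\]
This matrix is $\mathcal A_\ell$-measurable. By \eqref{eq:global} and \eqref{eq:fluct}, both $B$ and $B-\Delta B_\ell$ are invertible. The equation $\Wl(B-\Delta B_\ell)=F-\Delta F_\ell$ and \eqref{eq:col} then give
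\begin{equation}\label{eq:loo}
\Wl e_\ell=T_\ell(\Wl),\qquad(W-\Wl)B=\Delta F_\ell-\Wl\Delta B_\ell .
\end{equation}
We bound the two quantities
\[
\zeta=\max_\ell\ \pi_\ell^{-1/2}\|(W-\Wl)D\|,\qquad M=r+\gamma\|a\|_\infty/\Lambda+\delta_\tau(W^\perp)
\]
in terms of each other. For this we introduce the deterministic norm
\[
\|U\|_{[\ell]}=\min\Big\{\frac{2\|a'\|_\infty+\Lambda\delta_\tau(U_1)}{\gamma}+\frac{\|U_2D\|}{\sqrt{\pi_\ell}}\ :\ U=\Phi D_{a'}+U_1+U_2\Big\}.
\]
For fixed $U$ take an optimal decomposition. By (R1) and (R2), the third bound in \eqref{eq:fluct} applies to $\Phi D_{a'}+U_1$ with $\varrho'=2\|a'\|_\infty+\Lambda\delta_\tau(U_1)$. The first bound takes care of $U_2$. Therefore
\[
\|U\Delta B_\ell D^{-1}\|\lesssim s\sqrt{\pi_\ell}\,\|U\|_{[\ell]},
\]
except with probability $O(N\eta)$ conditionally on $\mathcal A_\ell$. We may thus insert $U=\Wl$. The decomposition $\Wl=\Phi D_a+W^\perp+(\Wl-W)$ shows that $\|\Wl\|_{[\ell]}\lesssim\Lambda M/\gamma^2+\zeta$. The second identity in \eqref{eq:loo}, with \eqref{eq:global} and \eqref{eq:fluct}, now gives
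\[
\zeta\lesssim s\,(u+\Lambda M/\gamma^2+\zeta),\qquad\text{hence}\qquad\zeta\lesssim\xi M .
\]
Since $D_\ell^2\preceq2D^2/\pi_\ell$, the same decomposition and (R3) give
\[
\|\Wl D_\ell\|\le\|\Phi D_\ell\|\|a\|_\infty+\Gamma\delta_\tau(W^\perp)+\sqrt2\,\zeta\lesssim\Gamma M .
\]
We also have $\|w_\ell-\Wl e_\ell\|\le\zeta$. So the first identity in \eqref{eq:loo} and \eqref{eq:T} imply
\[
\|W^\perp\|_{2,1}\le b+O(\xi M),\qquad\|a\|_\infty\lesssim u+\xi M .
\]
Finally, \eqref{eq:global} gives $\|WD\|\lesssim u\|\Phi D\|$, and so
\[
\tau\|W^\perp D\|\lesssim\tau\|\Phi D\|(u+\|a\|_\infty)\le\xi_0M .
\]
Inserting the last three bounds into the definition of $M$ yields $M\lesssim r+(\xi+\xi_0)M$. Hence $M\lesssim r$, and \eqref{eq:goal1} and \eqref{eq:goal2} hold for MOD too.

\smallskip\noindent\textbf{Normalisation.} By \eqref{eq:goal1} we have $\|a\|_\infty\lesssim\xi$. So passing from $W^\perp$ to $V'$ in \eqref{eq:Vnew} multiplies both norms by at most $1+O(\xi)$. As $b\le r$, the lemma follows.
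\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reuse}]
Equip the tangent matrices with the Frobenius norm and consider the random quadratic form $U\mapsto\|P_IUD^{-1}x\|^2$. It is positive semidefinite with norm at most $R$. It depends only on the projections of the $u_k$ onto the span of $\Phi$, so it acts on a space of dimension at most $K^2$. Its expectation is
\[
\sum_k\omega_k^{-1}\,u_k^*\,\E[x_k^2P_I]\,u_k\le(1-g)\|U\|_F^2 .
\]
We apply Lemma~\ref{lem:bern} to this form and to $D^{-1}xx^*D^{-1}$. Except with probability $O(KN\eta)$, all signals avoid the event in (R1), $\|N^{-1}D^{-1}XX^*D^{-1}-\Id\|\le s$, and
\begin{equation}\label{eq:form}
\frac1N\sum_n\|P_{I_n}Vx_n\|^2\le(1-g+s)\,\|VD\|_F^2\qquad\text{for all tangent }V .
\end{equation}

The rest of the argument is deterministic. For $V$ as in the lemma,
\[
\|V\|_F\le\chi:=\pmin^{-1/2}\|VD\|_F\le\frac{2g\gamma}{C_0\sqrt S}.
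\]
As $\|y_n\|\le2\sqrt S\,c_{\max}$, all signals satisfy \eqref{eq:dec}. By \eqref{eq:pinv} we have $\|H\|_F\lesssim\|VX\|_F\lesssim\sqrt N\|VD\|_F$. Hence $\|D^{-1}H\|\lesssim\sqrt N\chi$ and $\|D^{-1}BD^{-1}-\Id\|\lesssim s+\chi$. From \eqref{eq:pinv}, \eqref{eq:form} and $\sqrt{1-g+s}\le1-g/2+s/2$ we get
\[
\|FD^{-1}\|_F\le\tfrac1N\|\Phi H\|_F\,\|D^{-1}\tilde X\|\le\big(1-g/2+O(s+\chi)\big)\|VD\|_F .
\]
A bound of the same form follows for $\|WD\|_F$, from $WD=FD^{-1}(D^{-1}BD^{-1})^{-1}$ for MOD and from \eqref{eq:WD} for ODL. In particular $\|a\|_\infty\le\|W\|_F\lesssim\chi$. Since $\|W^\perp D\|_F\le\|WD\|_F$, a bound of the same form holds for $\|V'D\|_F$. It remains to note that $s+\chi\lesssim g/C_0$.
\end{proof}

\section{Technical results}\label{app:tech}

\subsection{Tail bounds}

Let $M_n$ be finitely many independent symmetric random $k\times k$ matrices with $\|M_n\|\le A$. We use two inequalities from \cite{tropp}. If the $M_n$ are positive semidefinite and $\|\sum_n\E M_n\|\le\bar\mu$, the matrix Chernoff inequality states that
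\begin{equation}\label{eq:chern}
\P\big(\|\textstyle\sum_nM_n\|\ge t\big)\le k\,(e\bar\mu/t)^{t/A}\qquad\text{for }t\ge e\bar\mu .
\end{equation}
If they are centred and $\|\sum_n\E M_n^2\|\le v$, the matrix Bernstein inequality bounds the same probability by $2k\exp(-t^2/(2v+2At/3))$. We also use Hoeffding's inequality, $\P(|\sum_j\sigma_ja_j|>t\|a\|)\le2e^{-t^2/2}$.

\begin{lemma}\label{lem:bern}
Let $s=\sqrt{3RL/N}\le1$. Let $M_n$ be independent positive semidefinite $k\times k$ matrices with $\|M_n\|\le AR$ and $\|\sum_n\E M_n\|\le AN$. Then $\|\sum_n(M_n-\E M_n)\|\le AsN$, except with probability $2k\eta/K$.
\end{lemma}

\begin{proof}
The centred matrices have norm at most $AR$ and variance at most $A^2RN$. Bernstein's inequality gives the bound $2k\exp(-3s^2N/(8R))\le2ke^{-L}$.
\end{proof}

For the rejective model we need three results of Ruetz and Schnass. First, by \cite[Theorem~15]{rs23},
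\begin{equation}\label{eq:incl}
p_k\le\tfrac65\pi_k,\qquad\P(\{j,k\}\subseteq I)\le\pi_j\pi_k\quad(j\ne k).
\end{equation}
Second, an event that is increasing in $I$ is at most twice as likely under rejective sampling as under independent sampling with the same $p_k$, \cite[Lemma~7]{rs21}. So for fixed positive semidefinite $M_j$, inequality \eqref{eq:chern} applies to $\sum_{j\in I}M_j$, with $\bar\mu\ge\|\sum_jp_jM_j\|$ and an extra factor $2$. Third, let $G$ have zero diagonal and let $t\ge2e^2\|D_{\sqrt p}GD_{\sqrt p}\|$. Then by \cite[Theorem~3]{rs21},
\begin{equation}\label{eq:sub}
\P(\|G_{I,I}\|\ge t)\le216K\exp\Big(-\min\Big\{\frac{t^2}{4e^2\lambda^2},\ \frac{t}{2\max_{j,k}|G_{jk}|}\Big\}\Big),
\end{equation}
where $\lambda=\max\{\|D_{\sqrt p}G\|_{2,1},\|D_{\sqrt p}G^*\|_{2,1}\}$.

\subsection{Regularity and the gap in specific models}

Below, $C$ is a sufficiently large universal constant. Since $L>1$, any probability of order $Ke^{-CL}$ is then at most $\eta$.

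\begin{lemma}\label{lem:ex}
(a) Every model satisfies (R2) with $\tau=0$ and $\Lambda=2\sqrt S$.

(b) Suppose the intersections of $I$ with the cells of a partition are independent and of size at most $S_0$. Then (R2) holds with $\tau=(S_0L)^{-1/2}$ and $\Lambda\asymp\sqrt{S_0L}$.

(c) If $2S\eta\le\pmin$, then (R1) and (R2) imply (R3) with $\Gamma=2\Lambda/\gamma^2$.
\end{lemma}

\begin{proof}
Normalise to $\delta_\tau(U)=1$. For (a), note that $\|U_I\|\le\sqrt S$ and that $\|y\|\le2\sqrt S\,c_{\max}$ on $\cF$.

For (b), $U_IU_I^*$ is a sum over the cells of independent matrices of norm at most $S_0$, acting on the range of $U$. Its mean has norm at most $\|UD\|^2\le S_0L$. So \eqref{eq:chern} gives $\|U_I\|^2\le CS_0L$, except with probability $Ke^{-CL}$. On $\cF$ we have $\|\Phi_I^*u_k\|\le2$, so Hoeffding's inequality gives $\|U^*y\|_\infty\lesssim\sqrt L\,c_{\max}$, except with probability $2Ke^{-CL}$.

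For (c) we use $1+x_j^2\le2/\gamma^2$, and $\|U_I\|^2\le S$ on the exceptional events, to get
\[
\|UD_\ell\|^2\le2\gamma^{-2}\,\E_\ell\|U_I\|^2\le2\gamma^{-2}(\Lambda^2+2S\eta/\pi_\ell)\le4\Lambda^2/\gamma^2 .
\]
In the same way $\|\Phi D_\ell\|^2\le2\gamma^{-2}(5/4+S\eta/\pi_\ell)\le4/\gamma^2$.
\end{proof}

\begin{lemma}\label{lem:rej}
Consider the rejective model.

(a) Let $A,A'$ be dictionaries and $0<\nu\le1$, with $\|AD\|,\|A'D\|\le\nu/\sqrt L$ and $\mu(A,A')\le\nu/L$. Let $G=A^*A'-\diag(A^*A')$. Then $\|G_{I,I}\|\lesssim\nu$ and $\|Gx\|_\infty\lesssim\nu c_{\max}$, except with probability $\eta$.

(b) If $\tau\ge1$ and $2\tau^2\|\Phi D\|^2L\le1$, then (R2) holds with $\Lambda\asymp\Lambda_0:=\sqrt{L/\log(2\tau)}$.
\end{lemma}

\begin{proof}
(a) By \eqref{eq:incl} we have $\|D_{\sqrt p}GD_{\sqrt p}\|\lesssim\nu^2/L$ and $\lambda^2\lesssim\nu^2/L$. So \eqref{eq:sub} with $t=C\nu$ gives the first bound. For each $k$, the sum $\sum_{j\in I}G_{kj}^2$ has terms at most $\nu^2/L^2$, and we may take $\bar\mu=2\nu^2/L$. By \eqref{eq:chern} it is at most $C\nu^2/L$, except with probability $2e^{-CL}$. Hoeffding's inequality and a union bound over $k$ give the second bound.

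(b) Since $\|\Phi D\|^2\ge\max_k\pi_k\ge1/K$, we have $\tau\le\sqrt K$ and so $\Lambda_0\ge1$. Let $\delta_\tau(U)=1$. By \eqref{eq:chern} with $\bar\mu=2/\tau^2$,
\[
\P(\|U_I\|^2\ge C\Lambda_0^2)\le2K(2\tau)^{-C\Lambda_0^2}=2Ke^{-CL}.
\]
Now fix $k$, put $a_j=\langle u_k,\phi_j\rangle$ and let $J=\{j:|a_j|>\Lambda_0/L\}$. We have $\sum_jp_ja_j^2\le1/(\tau^2L)$, and therefore $\sum_{j\in J}p_j\le\log(2\tau)/\tau^2\le1/\tau$. Two more applications of \eqref{eq:chern} show that, except with probability $4e^{-CL}$,
\[
|I\cap J|\le C\Lambda_0^2\qquad\text{and}\qquad\sum_{j\in I\setminus J}a_j^2\le C\Lambda_0^2/L .
\]
For $I\in\cF$, the indices in $J$ contribute at most $c_{\max}|I\cap J|^{1/2}\|\Phi_I^*u_k\|\lesssim\Lambda_0c_{\max}$ to $\langle u_k,y\rangle=\sum_ja_jx_j$. By Hoeffding's inequality the other indices contribute $O(\Lambda_0c_{\max})$, except with probability $2e^{-CL}$. A union bound over $k$ completes the proof.
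\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:arb}]
Part (a) follows from Lemma~\ref{lem:ex}(a) and (c), because $KN\eta\le1$ implies $2S\eta\le\pmin$.

In part (b) every support lies in $\cF$, and $\|\Phi_{I\setminus\{k\}}^*\phi_k\|\le\gamma/(8\sqrt L)$ for all $k$. By Hoeffding's inequality the probability in (R1) is at most $2Ke^{-2L}\le\eta$.

Fix $\ell$, and let $I,J$ be independent supports drawn from the law reweighted by the density $x_\ell^2/\omega_\ell$. For $j\ne\ell$, the non-zero vector $Q_\ell\phi_j$ lies in the span of $\Phi_I$ whenever $j\in I$. This shows $g\le1-q$.

Conversely, take a unit vector $v\perp\phi_\ell$ and put $\lambda_v=\E\|P_Iv\|^2$. Write $P_Iv=\Phi a^I$ with $a^I$ supported on $I$. As $v\perp\phi_\ell$, we have $\|P_Iv\|^2=\langle P_Iv,\Phi\Il a^I\rangle$, and so $\|\Il a^I\|^2\ge\frac45\|P_Iv\|^2$. Each $j\ne\ell$ is missing from $J$ with probability at least $1-q$, independently of $I$, and vice versa. Hence
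\begin{align*}
2(1-\lambda_v)&\ge\E\|(v-P_Iv)-(v-P_Jv)\|^2\ge\tfrac34\,\E\|a^I-a^J\|^2\\
&\ge\tfrac32(1-q)\,\E\|\Il a^I\|^2\ge\tfrac65(1-q)\lambda_v .
\end{align*}
Solving for $\lambda_v$ gives $1-\lambda_v\ge\frac38(1-q)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\textbf{(a)} If $g=0$, there are an index $\ell$ and a unit vector $v\perp\phi_\ell$ that lies in the span of $\Phi_I$ for every possible support $I\ni\ell$. Take the error matrix $V=\varepsilon ve_\ell^*$. For small $\varepsilon\ne0$ all signals satisfy \eqref{eq:dec}, and $\tP_I$ spans the same space as $\Phi_I$. So $Y=\Psi\hat X$ on every batch, and $\hat X$ has full row rank by continuity. Both updates therefore return $\Psi$.

\smallskip\noindent\textbf{(b)} An output of MOD has rank at most $N$. Its squared Frobenius distance from the orthonormal system $\Phi$ is thus at least $K-N\ge K/2$.

For ODL take $\psi_k=\cos\theta\,e_k+\sin\theta\,e_{K+k}$ and $\tP=\Psi\cos\theta$. Then $\tilde X=X$ and $F=0$. The columns of $V=\Phi-\tP$ are orthogonal with norm $\sin\theta$, and $v_j\perp\phi_\ell$ for $j\ne\ell$. By \eqref{eq:W},
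\[
\tan\theta'=\sin\theta\cdot\|\Il XX^*e_\ell\|/N_\ell .
\]
The average of $\|\Il XX^*e_\ell\|^2$ over the signs is $N_\ell(S-1)$.

\smallskip\noindent\textbf{(c)} Let $v_1=0$ and $v_j=\varepsilon(e_1+e_{K+1})$ for $j\ne1$, and put $\vartheta=\varepsilon\sqrt{S-1}$. All signals satisfy \eqref{eq:dec}. If $1\in I$, solving the least squares problem gives
\[
\tx_1=x_1+\vartheta w,\qquad\text{where}\quad w=\frac{\sum_{j\ne1}\tx_j}{\sqrt{S-1}}=\frac{\sum_{j\ne1}x_j}{(1+\vartheta^2)\sqrt{S-1}} .
\]
The residual $y-\tP\tx$ has first coordinate $0$ and $(K+1)$-st coordinate $\vartheta w$. The updated first atom is proportional to
\[
e_1+\frac{\sum_n(y_n-\tP\tx_n)\,\tx_n(1)}{\sum_n\tx_n(1)^2}.
\]
Its first coordinate is $1$. By the law of large numbers, its $(K+1)$-st coordinate tends to $\vartheta^2/((1+\vartheta^2)^2+\vartheta^2)>\vartheta^2/2$. \qed

\end{document}
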